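# A SHORT PROOF OF CONSISTENCY FOR k-NEAREST NEIGHBOR FUNCTIONAL REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ be a random element of a separable Hilbert space and let $Y$ be a bounded real response. Laloë proved that $k$-nearest neighbor regression on the first $d$ coefficients of $X$ is weakly consistent when $k$ and $d$ are chosen by penalized data splitting. We give a short, self-contained proof of this theorem. The selected estimator is compared with a single rule in which both $k$ and $d$ are fixed, and the risk of that rule is bounded by counting arrows in the nearest neighbor graph. The proof does not use Stone's consistency theorem or martingale convergence, and it allows distance ties.

## 1 Introduction

In functional regression, a real response is predicted from an observation in an infinite-dimensional Hilbert space $\mathcal H$. Nearest neighbor rules applied directly in such a space can be inconsistent (Cérou and Guyader [3]). For classification, Biau, Bunea, and Wegkamp [2] restored consistency by keeping $d$ coefficients of each observation and letting a validation sample choose both $d$ and the number $k$ of neighbors. Laloë [13, Theorem 2.1] obtained the corresponding result for regression.

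The proof in [13] has three parts. The first is an oracle inequality, obtained by integrating a tail bound and tuning a cutoff. The second is a martingale argument. The third, which carries most of the difficulty, is Stone's theorem [14] that the rule is consistent in $\mathbb R^d$ when $k$ grows suitably with the sample size. It is quoted from Györfi, Kohler, Krzyżak, and Walk [9, Theorem 6.1], where it is derived from a general criterion for local averaging estimates. That version also assumes that distance ties have probability zero, which the hypotheses of [13] do not guarantee.

The present paper starts from the observation that no consistent rule is needed for comparison. It is enough that the selected estimator compete with one *fixed* pair $(k,d)$ whose limiting risk is nearly optimal. For fixed $k$, the neighbors of a point converge to it simply because every ball around it is hit infinitely often. The bias is then controlled by one inequality on a graph of bounded degree. A single Hoeffding bound replaces the oracle inequality, and dominated convergence replaces the martingale.

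The tools are classical, and our contribution is to reduce the theorem to so few of them. The union bound is that of [2, 13]. The cone argument and the approximation by continuous functions are due to Stone [14]. We use the strict form of the cone argument, which tolerates ties, as in the direct account of Stone's theorem by Collins, Kumari, and Pestov [4]. Limits for fixed $k$ go back to Cover and Hart [6], Cover [5], and Devroye [8]. Arguments close to our Lemma 3.2 appear in Azadkia and Chatterjee [1], in Deb, Ghosal, and Sen [7], and, without ties, in Györfi, Pestov, Walk, and Weiss [10]. No result from these works is assumed below.

Section 2.1 fixes the notation, and Section 2.2 recalls the estimator and states the results. Section 3 contains the proofs.

## 2 Consistency of the estimator

### 2.1 Notation

Let $(\phi_j)_{j\ge1}$ be an orthonormal basis of $\mathcal H$. We write $x^{(d)}$ for the orthogonal projection of $x$ on $\mathcal H^{(d)}=\operatorname{span}(\phi_1,\dots,\phi_d)$, so that $x^{(d)}\to x$ as $d\to\infty$. The pair $(X,Y)$ has law $\rho$ on $\mathcal H\times\mathbb R$, and $X$ has law $\rho_X$. The regression functions of $Y$ on $X$ and on $X^{(d)}$ are $f_\rho$ and $f_{\rho,d}$, with errors

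$$\sigma_\rho^2=\mathbb E\big(Y-f_\rho(X)\big)^2,\qquad \sigma_{\rho,d}^2=\mathbb E\big(Y-f_{\rho,d}(X^{(d)})\big)^2 .$$

For every $f\in L^2(\rho_X)$,

$$\mathbb E\big(Y-f(X)\big)^2=\sigma_\rho^2+\int_{\mathcal H}(f-f_\rho)^2\,d\rho_X. \tag{1}$$

We use two textbook facts.

**Density** (Kallenberg [12, Chapter 1]). For any Borel probability measure $\nu$ on a metric space, the bounded continuous functions are dense in $L^2(\nu)$.

**Hoeffding's inequality** [11]. If $W_1,\dots,W_m$ are i.i.d. with values in $[0,M]$, then for $t>0$,

$$\mathbb P\Big\{\mathbb EW_1-\frac1m\sum_{j=1}^m W_j>t\Big\}\le e^{-2mt^2/M^2}.$$

### 2.2 Nearest neighbors in $\mathcal H^{(d)}$

We observe $n=\ell+m$ independent copies $(X_i,Y_i)$ of $(X,Y)$, where $\ell$ and $m$ depend on $n$. The first $\ell$ serve for training and the other $m$ for validation. For $1\le k\le\ell$ and $x\in\mathcal H^{(d)}$, let $f_{\ell,k,d}(x)$ be the average of $Y_i$ over the $k$ training indices for which $X_i^{(d)}$ is closest to $x$. Ties go to the smaller index. The risk of this rule and its validation estimate are

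$$L(k,d)=\int\big(y-f_{\ell,k,d}(x^{(d)})\big)^2d\rho(x,y),\qquad \hat L(k,d)=\frac1m\sum_{j=\ell+1}^{n}\big(Y_j-f_{\ell,k,d}(X_j^{(d)})\big)^2 .$$

Given penalties $\lambda_d\ge0$ tending to infinity, the estimator of [13] is

$$\hat f_n(x)=f_{\ell,\hat k,\hat d}\big(x^{(\hat d)}\big),\qquad (\hat k,\hat d)\in\underset{1\le k\le\ell,\ d\ge1}{\arg\min}\Big[\hat L(k,d)+\frac{\lambda_d}{\sqrt m}\Big], \tag{2}$$

with any measurable choice of minimizer. We assume throughout that, for some $M>0$,

$$Y\text{ lies almost surely in a fixed interval of length }\sqrt M. \tag{3}$$

This is equivalent to the assumption of [13] that $(Y-f_{\ell,k,d}(x))^2\le M$ almost surely. Indeed, (3) gives that bound because averages stay in the interval. Conversely, for $k=\ell$ the bound reads $|Y-\bar Y|\le\sqrt M$, where $\bar Y$ is the training mean. If $a$ and $b$ are in the support of $Y$, then $(a,b)$ is in the support of $(Y,\bar Y)$, so $|a-b|\le\sqrt M$.

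The only property of nearest neighbors that we need is the following.

**Proposition 2.1** *For fixed $k$ and $d$,*

$$\limsup_{\ell\to\infty}\ \mathbb E L(k,d)\le\sigma_{\rho,d}^2+\frac Mk .$$

A fixed pair $(k,d)$ is in general not consistent, but the right-hand side can be made as close to $\sigma_\rho^2$ as we wish. This suffices for Laloë's theorem.

**Theorem 2.1** *Suppose that*

$$\Delta:=\sum_{d=1}^\infty e^{-2(\lambda_d/M)^2}<\infty, \tag{4}$$

*and that $\ell\to\infty$ and $(\ln\ell)/m\to0$ as $n\to\infty$. Then*

$$\mathbb E\int_{\mathcal H}(\hat f_n-f_\rho)^2\,d\rho_X\to0 .$$

Nothing is assumed about the law of $X$. The statement in [13] also lists the conditions $k\to\infty$ and $k/\ell\to0$. They concern a comparison sequence used in its proof and do not affect $\hat f_n$, since (2) ranges over all $k\le\ell$. We do not need them.

## 3 Proof

Fix $k$ and $d$, let $\ell\ge k$, and let $\mu$ be the law of $X^{(d)}$. Take an infinite sequence $(Z_i,Y_i)_{i\ge0}$ of independent copies of $(X^{(d)},Y)$. Index $0$ plays the role of a test pair, and indices $1,\dots,\ell$ that of the training sample.

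For distinct $i,j\in\{0,\dots,\ell\}$, draw an arrow $i\to j$ if $Z_j$ is one of the $k$ nearest neighbors of $Z_i$ among the $\ell$ other points, ties going to the smaller index. Exactly $k$ arrows leave each index. The first lemma bounds the number that enter.

**Lemma 3.1** *There is a constant $\gamma$, depending only on $d$, such that for each $j$ at most $\gamma k$ indices $i$ satisfy $i\to j$ and $Z_i\ne Z_j$.*

**Proof of Lemma 3.1** By compactness, the unit sphere of $\mathcal H^{(d)}$ is covered by a finite number $\gamma$ of sets of diameter less than $1$. Translate the points so that $Z_j=0$. If the bound fails, then $k+1$ of the indices in question have their directions $u_i=Z_i/\|Z_i\|$ in the same set. Among them, let $i$ maximize $\|Z_i\|$. Each of the other $k$ indices $r$ satisfies

$$\|Z_i-Z_r\|\le\big(\|Z_i\|-\|Z_r\|\big)+\|Z_r\|\,\|u_i-u_r\|<\|Z_i\|=\|Z_i-Z_j\| .$$

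Thus $k$ points are strictly closer to $Z_i$ than $Z_j$ is, contradicting $i\to j$. $\square$

**Lemma 3.2** *For every $g\in L^2(\mu)$,*

$$D_\ell(g):=\mathbb E\Big[\frac1k\sum_{j:\,0\to j}\big(g(Z_0)-g(Z_j)\big)^2\Big]\to0\quad\text{as }\ell\to\infty .$$

**Proof of Lemma 3.2** For each $i$, the point $Z_i$ followed by the other points in the order of their indices has the law of $(Z_0,Z_1,\dots,Z_\ell)$. We may therefore replace $0$ by $i$ in the definition of $D_\ell$ and average over $i$:

$$D_\ell(g)=\frac1{k(\ell+1)}\,\mathbb E\sum_{(i,j):\,i\to j}\big(g(Z_i)-g(Z_j)\big)^2 .$$

Arrows with $Z_i=Z_j$ contribute nothing. Each remaining arrow contributes at most $2g(Z_i)^2+2g(Z_j)^2$, and by Lemma 3.1 each index is an endpoint of at most $(1+\gamma)k$ of them. Hence

$$D_\ell(g)\le2(1+\gamma)\int g^2\,d\mu. \tag{5}$$

Almost surely, $Z_0$ is in the support of $\mu$, and so every ball around $Z_0$ contains $Z_j$ for infinitely many $j$. Since $k$ is fixed, the $k$ neighbors of $Z_0$ converge to $Z_0$. By dominated convergence, $D_\ell(h)\to0$ for every bounded continuous $h$. As $D_\ell(g)\le2D_\ell(h)+2D_\ell(g-h)$, applying (5) to $g-h$ gives

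$$\limsup_{\ell\to\infty}D_\ell(g)\le4(1+\gamma)\int(g-h)^2\,d\mu .$$

By density, the right-hand side can be made arbitrarily small. $\square$

**Proof of Proposition 2.1** Put $g=f_{\rho,d}$ and $\xi_i=Y_i-g(Z_i)$. Then

$$Y_0-f_{\ell,k,d}(Z_0)=\xi_0-\frac1k\sum_{j:\,0\to j}\xi_j+\frac1k\sum_{j:\,0\to j}\big(g(Z_0)-g(Z_j)\big).$$

Given $Z_0,\dots,Z_\ell$, the arrows and the last term are fixed, while the $\xi_i$ are independent and centered, with variances at most $M$. The three terms are therefore orthogonal. Using the Cauchy–Schwarz inequality on the last one, we get

$$\mathbb EL(k,d)\le\sigma_{\rho,d}^2+\frac Mk+D_\ell(g),$$

and $D_\ell(g)\to0$ by Lemma 3.2. $\square$

It remains to choose one good pair and compare $\hat f_n$ with it.

**Proof of Theorem 2.1** Let $\varepsilon>0$. By density and (1), some bounded continuous $h$ on $\mathcal H$ satisfies $\mathbb E(Y-h(X))^2<\sigma_\rho^2+\varepsilon$. Conditional expectation minimizes the squared error, so by dominated convergence,

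$$\sigma_{\rho,d}^2\le\mathbb E\big(Y-h(X^{(d)})\big)^2\to\mathbb E\big(Y-h(X)\big)^2\quad\text{as }d\to\infty .$$

We can thus fix $d_0$, and then $k_0$, such that $\sigma_{\rho,d_0}^2+M/k_0<\sigma_\rho^2+\varepsilon$.

The hypotheses on $\ell$ and $m$ force $m\to\infty$. Take $n$ so large that $\ell\ge k_0$. Let $B$ be the event that $L(k,d)>\hat L(k,d)+\lambda_d/\sqrt m+\varepsilon$ for some $k\le\ell$ and $d\ge1$. Given the training sample, $\hat L(k,d)$ is an average of $m$ i.i.d. variables in $[0,M]$ with mean $L(k,d)$. Hoeffding's inequality and (4) yield

$$\mathbb P(B)\le\ell\sum_{d=1}^\infty e^{-2(\lambda_d+\varepsilon\sqrt m)^2/M^2}\le\Delta\,\ell\,e^{-2m\varepsilon^2/M^2},$$

which tends to $0$ because $(\ln\ell)/m\to0$. Outside $B$, definition (2) gives

$$L(\hat k,\hat d)\le\hat L(\hat k,\hat d)+\frac{\lambda_{\hat d}}{\sqrt m}+\varepsilon\le\hat L(k_0,d_0)+\frac{\lambda_{d_0}}{\sqrt m}+\varepsilon ,$$

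and on $B$ we have $L(\hat k,\hat d)\le M$. Taking expectations,

$$\mathbb EL(\hat k,\hat d)\le\mathbb EL(k_0,d_0)+\frac{\lambda_{d_0}}{\sqrt m}+\varepsilon+M\,\mathbb P(B).$$

By Proposition 2.1, the upper limit of the right-hand side is at most $\sigma_\rho^2+2\varepsilon$. In view of (1),

$$\limsup_{n\to\infty}\ \mathbb E\int_{\mathcal H}(\hat f_n-f_\rho)^2\,d\rho_X\le2\varepsilon .$$

Letting $\varepsilon\to0$ completes the proof. $\square$

## References

[1] M. AZADKIA and S. CHATTERJEE (2021). A simple measure of conditional dependence, *The Annals of Statistics*, Vol. 49, pp. 3070-3102.

[2] G. BIAU, F. BUNEA, and M.H. WEGKAMP (2005). Functional classification in Hilbert spaces, *IEEE Transactions on Information Theory*, Vol. 51, pp. 2163-2172.

[3] F. CÉROU and A. GUYADER (2006). Nearest neighbor classification in infinite dimension, *ESAIM: Probability and Statistics*, Vol. 10, pp. 340-355.

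[4] B. COLLINS, S. KUMARI, and V.G. PESTOV (2020). Universal consistency of the $k$-NN rule in metric spaces and Nagata dimension, *ESAIM: Probability and Statistics*, Vol. 24, pp. 914-934.

[5] T.M. COVER (1968). Estimation by the nearest neighbor rule, *IEEE Transactions on Information Theory*, Vol. 14, pp. 50-55.

[6] T.M. COVER and P.E. HART (1967). Nearest neighbor pattern classification, *IEEE Transactions on Information Theory*, Vol. 13, pp. 21-27.

[7] N. DEB, P. GHOSAL, and B. SEN (2020). Measuring association on topological spaces using kernels and geometric graphs, arXiv:2010.01768.

[8] L. DEVROYE (1981). On the asymptotic probability of error in nonparametric discrimination, *The Annals of Statistics*, Vol. 9, pp. 1320-1327.

[9] L. GYÖRFI, M. KOHLER, A. KRZYŻAK, and H. WALK (2002). *A distribution-free theory of nonparametric regression*, Springer, New York.

[10] L. GYÖRFI, V.G. PESTOV, H. WALK, and R. WEISS (2026). On $k$-nearest-neighbor regression in metric spaces, arXiv:2610.41896.

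[11] W. HOEFFDING (1963). Probability inequalities for sums of bounded random variables, *Journal of the American Statistical Association*, Vol. 58, pp. 13-30.

[12] O. KALLENBERG (2002). *Foundations of modern probability*, 2nd edition, Springer, New York.

[13] T. LALOË (2008). A $k$-nearest neighbor approach for functional regression, *Statistics and Probability Letters*, Vol. 78, pp. 1189-1193.

[14] C.J. STONE (1977). Consistent nonparametric regression, *The Annals of Statistics*, Vol. 5, pp. 595-620.
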